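\documentclass[pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\EXP}[1]{\mathrm{e}^{#1}}
\newcommand{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\im}{\mathop{\mathrm{Im}}\nolimits}
\def\I{{\rm i}}
\def\D{{\rm d}}

\begin{document}

\title{The generalized Lyapunov exponent for Cauchy disorder:\\ an elementary proof of the secular equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Comtet, Texier and Tourigny found that the generalized Lyapunov exponent $\Lambda(q)$ of the one-dimensional Schr\"odinger equation with Cauchy white noise is the leading root of a secular equation built from gamma functions. We give an elementary proof, for every energy and disorder strength. For $-1<q<1$, the average of $|\psi(x)|^q$ becomes an elementary function if each node of $\psi$ is given the phase $\EXP{\I\pi q}$. Since the nodes are renewal points, this phase can be removed from the Laplace transform by taking a real part. The result is a closed formula for the Laplace transform of $\langle|\psi(x)|^q\rangle$, whose denominator gives the secular equation. No spectral theory is used. A separate calculation, with a first-order differential equation, shows that for $|\re q|<1$ the roots are exactly the eigenvalues of the associated non-random operator. The result on $\Lambda(q)$ extends to $-3<q<-1$ if $|\psi|$ is replaced by the norm of $(\psi',\psi)$ and the initial data are isotropic.
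\end{abstract}

\maketitle

\section{Introduction}

Cauchy disorder owes its place in localization theory to an observation of Lloyd \cite{Llo69}: averaging a suitable analytic function of the potential amounts to making the energy complex. This gives the density of states and the Lyapunov exponent at once. Fluctuations are harder to obtain. They are encoded in the generalized Lyapunov exponent (GLE)
\begin{equation}
  \label{eq:GLE}
  \Lambda(q)=\lim_{x\to\infty}\frac1x\ln\mean{|\psi(x)|^q},
\end{equation}
and $|\psi|^q$ is not analytic. The first few cumulants of $\ln|\psi|$ were studied on the lattice in Refs.~\cite{DLA00,TS03}, and the weak-disorder limit of the GLE was found in Ref.~\cite{Tex20b}.

For a continuous model, Comtet, Texier and Tourigny \cite{CTT22} obtained an exact secular equation. Their derivation, the only one that we know of, has three stages.
\begin{itemize}
\item The GLE is identified with the leading eigenvalue of a non-self-adjoint operator $\mathscr{L}_q$. This relies on a spectral gap, which is checked in special cases, and on boundary conditions taken from the representation theory of $\mathrm{SL}(2,\mathbb{R})$ \cite{Tex20,CTT19}.
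\item A Fourier transform leads to two second-order equations, which are solved with Whittaker functions and their connection formula.
\item A Tauberian argument carries the boundary conditions over to Fourier space.
\end{itemize}
We show that none of these stages is needed to find the GLE. The function $\psi^q$ \emph{is} analytic in the potential, and it differs from $|\psi|^q$ only by a phase at each node. Lloyd's observation and a geometric series then suffice.

The ingredients have a history. Reading the node count as the imaginary part of $\ln\psi$ underlies the Herbert--Jones--Thouless formula \cite{HJT}. Complex powers of Cauchy variables are used in statistics \cite{AOO22}. The independence of the intervals between nodes is classical \cite{McK94,Tex00}. For Gaussian disorder, Ref.~\cite{FL26} attaches a counting factor to each node and also discusses the GLE. The new step here is to combine analyticity with renewal, so as to pass from $\langle\psi^q\rangle$ to $\langle|\psi|^q\rangle$.

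\subsection{The model}

Let $E\in\mathbb{R}$ and $c>0$. We consider
\begin{equation}
  \label{eq:Schrodinger}
  -\psi''+W'(x)\,\psi=E\,\psi ,\qquad x>0,
\end{equation}
where $W$ is the Cauchy process: its increments are independent, and have the Cauchy law of width $ch$ over an interval of length $h$. Appendix~\ref{app} recalls the pathwise meaning of this equation. Unless otherwise stated, $\psi(0)=0$ and $\psi'(0)=1$. We denote by $\Pi_x\in\mathrm{SL}(2,\mathbb{R})$ the transfer matrix of the vector $(\psi',\psi)^{\mathrm T}$ over $[0,x]$.

The operator studied in Ref.~\cite{CTT22} is
\begin{align}
  \mathscr{L}_q\phi&=\partial_z\big[(E+z^2)\phi\big]+qz\,\phi+c\,\mathscr{J}\phi ,
  \\
  \mathscr{J}\phi(z)&=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\phi(z+v)-\phi(z)}{v^2}\,\D v .
\end{align}
We call $\Lambda$ an \emph{eigenvalue} if $\mathscr{L}_q\phi=\Lambda\phi$ holds, in the sense of distributions, for a continuous $\phi\not\equiv0$ that obeys the boundary condition of that paper: the two limits
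\begin{equation}
  \label{eq:BC}
  A_\pm=\lim_{z\to\pm\infty}|z|^{q+2}\phi(z)
\end{equation}
exist and are equal.

\subsection{Main results}

Let $k_\pm=\sqrt{E\pm\I c}$, with positive real parts, and set
\begin{equation}
  a_\pm=1+\frac q2\pm\frac{\I\Lambda}{2k_\pm},
  \quad
  S_\pm(\Lambda)=\frac{k_\pm^{q+1}\,\Gamma(a_\pm)}{\Gamma(a_\pm-q-1)} .
\end{equation}
The secular equation of Ref.~\cite{CTT22} is
\begin{equation}
  \label{eq:Secular}
  S_+(\Lambda)=S_-(\Lambda).
\end{equation}
To give it a meaning at the poles of $\Gamma(a_\pm)$, we call \emph{root} any zero of the entire function
\begin{equation}
  D_q(\Lambda)=\frac{S_+(\Lambda)-S_-(\Lambda)}{\Gamma(a_+)\,\Gamma(a_-)} .
\end{equation}
For example, $D_0=\I\Lambda/[\Gamma(a_+)\Gamma(a_-)]$ has the roots $\pm2\I nk_\pm$ with $n=0,1,\dots$, which is the spectrum listed in Ref.~\cite{CTT22} for $q=0$.

\begin{theorem}
Let $E\in\mathbb{R}$ and $c>0$.

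\emph{(i)} For $-1<q<1$, the limit \eqref{eq:GLE} exists. It is a root of the secular equation, and no root has a larger real part. Moreover, for $\re\Lambda>\Lambda(q)$,
\begin{equation}
  \label{eq:Laplace}
  \int_0^\infty\!\EXP{-\Lambda x}\mean{|\psi(x)|^q}\D x
  =\frac{\I\,\Gamma(q+1)\cos(\pi q/2)}{2^{q}\,[S_+(\Lambda)-S_-(\Lambda)]} .
\end{equation}

\emph{(ii)} For complex $q$ with $|\re q|<1$, the eigenvalues of $\mathscr{L}_q$ are exactly the roots of the secular equation.
\end{theorem}

Formula \eqref{eq:Laplace}, which determines the moments at every finite $x$, appears to be new. The strip $|\re q|<1$ is the one in which Ref.~\cite{CTT22} derives the secular equation. That paper expects it to hold more widely and uses it for $-3<q<1$, so we also discuss that range.

\subsection{Outline}

Section~\ref{sec:Lloyd} computes $\langle\psi^q\rangle$, and Section~\ref{sec:Renewal} deduces part~(i). Section~\ref{sec:Spectrum} proves part~(ii) and can be read on its own. Section~\ref{sec:Beyond} gives the extensions to $-3<\re q\leqslant-1$.

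\section{A complex moment that can be computed exactly}
\label{sec:Lloyd}

Put $\kappa=\I k_-$, so that $\kappa^2=\I c-E$ and $\kappa$ lies in the first quadrant. If $W'$ is replaced by the constant $\I c$, the solution of \eqref{eq:Schrodinger} becomes
\begin{equation}
  \psi_c=\psi'(0)\,s+\psi(0)\,s',
  \qquad s(x)=\frac{\sinh\kappa x}{\kappa}.
\end{equation}
For real non-zero initial data, $\psi_c$ has no zero at $x>0$, because $\im(\psi_c^*\psi_c')=c\int_0^x|\psi_c|^2$. Let $N(x)$ be the number of nodes of $\psi$ in $]0,x[$.

\begin{lemma}
Let $-1<q<1$ and $x>0$.

\emph{(a)} There is a constant $L=L(q,E,c)$ such that, for all real non-zero initial data,
\begin{equation}
  \label{eq:Bound}
  \EXP{-L(1+x)}\leqslant\frac{\mean{|\psi(x)|^q}}{|\psi_c(x)|^q}\leqslant\EXP{L(1+x)} .
\end{equation}

\emph{(b)} For $\psi(0)=0$ and $\psi'(0)=1$,
\begin{equation}
  \label{eq:Lloyd}
  \big\langle|\psi(x)|^q\,\EXP{\I\pi qN(x)}\big\rangle=s(x)^q ,
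\end{equation}
where $s(x)^q=(2\kappa)^{-q}\,\EXP{q\kappa x}(1-\EXP{-2\kappa x})^q$, with principal branches.
\end{lemma}

\begin{proof}
Let $h=x/n$, and concentrate the weight of $W'-E$ in each cell $](j-1)h,jh]$ at the point $jh$. The solution is then piecewise linear, and its values $\psi_j$ at the points $jh$ obey
\begin{equation}
  \psi_{j+1}=\epsilon_j\psi_j-\psi_{j-1},
\end{equation}
with $\psi_0=\psi(0)$ and $\psi_1=\psi(0)+h\psi'(0)$. The $\epsilon_j$ are independent Cauchy variables, whose centre and width are the real and imaginary parts of $\epsilon=2+h^2\kappa^2$. Denote by $\langle\cdots\rangle_j$ the average over $\epsilon_j$. The residue theorem gives
\begin{equation}
  \label{eq:Poisson}
  \mean{(\epsilon_j+w)^q}_j=(\epsilon+w)^q
  \quad\mbox{for }\im w\geqslant0,
\end{equation}
where arguments are taken in $[0,\pi]$. We shall average over $\epsilon_{n-1},\dots,\epsilon_1$ in this order, using the numbers
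\begin{equation}
  \rho_m=\epsilon-1/\rho_{m-1},\qquad 1/\rho_0=0 .
\end{equation}
They lie in the upper half-plane. Below, $m=n-j$.

\emph{The bound.} We use a function of the type employed by Pichorides \cite{Pic72},
\begin{equation}
  f(\zeta)=|\zeta|^q\cos\big[q(\theta-\pi/2)\big],
\end{equation}
where $\theta\in[0,\pi]$ is $\arg\zeta$ modulo $\pi$. It is even, homogeneous and comparable to $|\zeta|^q$. In the closed upper half-plane it equals $\re(\EXP{-\I\pi q/2}\zeta^q)$, so it shares the property \eqref{eq:Poisson}. Finally, the logarithm of the cosine is a Lipschitz periodic function of $\arg\zeta$. Hence
\begin{align*}
  &\mean{f(\psi_{j+1}-\psi_j/\rho_{m-1})}_j=f(\rho_m\psi_j-\psi_{j-1})
  \\
  &\qquad=|\rho_m|^q\,\EXP{\mathcal{O}(\arg\rho_m)}f(\psi_j-\psi_{j-1}/\rho_m),
\end{align*}
where the implied constant depends only on $q$. By iteration,
\begin{equation}
  \label{eq:DiscreteBound}
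  \mean{|\psi_n|^q}=\EXP{\mathcal{O}(1)}\Big|\psi_1-\frac{\psi_0}{\rho_{n-1}}\Big|^q
  \prod_{m=1}^{n-1}|\rho_m|^q\,\EXP{\mathcal{O}(\arg\rho_m)} .
\end{equation}

\emph{The identity.} Let $r_j=\psi_{j+1}/\psi_j=\epsilon_j-1/r_{j-1}$, with $1/r_0=0$. Each node corresponds to a negative $r_j$, so
$|\psi_n|^q\,\EXP{\I\pi qN}=h^q\,r_1^q\cdots r_{n-1}^q$. This is integrable by \eqref{eq:DiscreteBound}. For $j\geqslant2$, Eq.~\eqref{eq:Poisson} gives
\begin{align*}
  r_{j-1}^q\mean{(r_j-1/\rho_{m-1})^q}_j
  &=r_{j-1}^q\,(\rho_m-1/r_{j-1})^q
  \\
  &=\rho_m^q\,(r_{j-1}-1/\rho_m)^q .
\end{align*}
The last two expressions agree because each is $(r_{j-1}\rho_m-1)^q$ with the argument taken in $]0,2\pi[$. The final average, over $\epsilon_1$, gives $\rho_{n-1}^q$. Thus
\begin{equation}
  \label{eq:DiscreteLloyd}
  \big\langle|\psi_n|^q\,\EXP{\I\pi qN}\big\rangle=h^q\,\rho_1^q\cdots\rho_{n-1}^q .
\end{equation}

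As $n\to\infty$, Eqs.~\eqref{eq:DiscreteBound} and \eqref{eq:DiscreteLloyd} become \eqref{eq:Bound} and \eqref{eq:Lloyd}. This limit is justified in Appendix~\ref{app}.
\end{proof}

\section{Renewal at the nodes: the secular equation for the GLE}
\label{sec:Renewal}

\subsection{Removing the phase}

Let $-1<q<1$. For $|\omega|=1$ and $\Lambda$ real and large, the integral
\begin{equation}
  M_\omega(\Lambda)=\int_0^\infty\EXP{-\Lambda x}\big\langle|\psi(x)|^q\,\omega^{N(x)}\big\rangle\,\D x
\end{equation}
converges absolutely by \eqref{eq:Bound}. We want $M_1$. We know $B=M_{\exp(\I\pi q)}$, for by \eqref{eq:Lloyd} it is Euler's beta integral:
\begin{equation}
  \label{eq:Beta}
  B=\int_0^\infty\EXP{-\Lambda x}s(x)^q\,\D x
  =\frac{\Gamma(q+1)\,\Gamma(a_--q-1)}{(2\kappa)^{q+1}\,\Gamma(a_-)} .
\end{equation}
(Substitute $t=\EXP{-2\kappa x}$ for real $\kappa$, and continue analytically in $\kappa$. Note that $a_-=1+q/2+\Lambda/2\kappa$.)

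Let $\ell\in\,]0,\infty]$ be the first positive node. By linearity and the strong Markov property of $W$, on the event $\ell<\infty$ we have $\psi(\ell+x)=\psi'(\ell)\,\tilde\psi(x)$, where $\tilde\psi$ is an independent copy of $\psi$. Cutting the integral at $\ell$ gives
\begin{equation}
  \label{eq:Renewal}
  M_\omega=G+\omega K M_\omega ,
\end{equation}
where
\begin{equation*}
  G=\Big\langle\int_0^\ell\!\EXP{-\Lambda x}|\psi|^q\,\D x\Big\rangle,
  \quad
  K=\big\langle\EXP{-\Lambda\ell}|\psi'(\ell)|^q\,\mathbf{1}_{\ell<\infty}\big\rangle .
\end{equation*}
The case $\omega=1$ shows that $0<G<\infty$ and $0\leqslant K<1$. Therefore $1/M_\omega=(1-\omega K)/G$. We do not need the values of $G$ and $K$, only the fact that they are real:
\begin{equation}
  \label{eq:Key}
  \re\frac{\EXP{-\I\pi q/2}}{B}
  =\re\frac{\EXP{-\I\pi q/2}-\EXP{\I\pi q/2}K}{G}
  =\frac{\cos(\pi q/2)}{M_1}.
\end{equation}
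By \eqref{eq:Beta}, $\EXP{-\I\pi q/2}/B=2^{q+1}\,\I S_-/\Gamma(q+1)$. Since $S_-=S_+^*$ for real $\Lambda$, Eq.~\eqref{eq:Key} is Formula \eqref{eq:Laplace} for large real $\Lambda$.

\subsection{The GLE as the leading root}

We first check that the limit \eqref{eq:GLE} exists. Write $\psi(x+2)=\vec\eta\cdot\Pi\,\vec\xi$. Here $\vec\xi$ is the first column of the transfer matrix over $[0,1]$, $\Pi$ is the transfer matrix over $[1,x+1]$, and $\vec\eta$ is the second row of the one over $[x+1,x+2]$. The three factors are independent.

Let $\asymp$ denote equality up to factors bounded above and below by positive constants. Equation~\eqref{eq:Bound} at $x=1$ says that $\langle|\vec\eta\cdot\vec u|^q\rangle\asymp\|\vec u\|^q$ for all non-zero real vectors $\vec u$. The same holds for $\vec\xi$, because reflecting the potential preserves its law and exchanges the diagonal entries of the transfer matrix. It also holds for a vector $\vec x_0$ distributed uniformly on the unit circle, since $q>-1$. Replacing $\vec\eta$, and then $\vec\xi$, by independent uniform vectors, we get
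\begin{equation}
  \label{eq:Norm}
  \mean{|\psi(x+2)|^q}\asymp\mean{\|\Pi_x\vec x_0\|^q}\asymp\mean{\|\Pi_x\|^q}.
\end{equation}
The last step uses $|\vec u\cdot\vec x_0|\leqslant\|\Pi_x\vec x_0\|/\|\Pi_x\|\leqslant1$, where $\vec u$ is the most expanded unit vector. The logarithm of the right-hand side is subadditive in $x$ for $q\geqslant0$ and superadditive for $q\leqslant0$. By \eqref{eq:Bound}, it is $\mathcal{O}(1+x)$. Fekete's lemma shows that the limit \eqref{eq:GLE} exists and is finite.

Thus $\Lambda(q)$ is the abscissa of convergence of $M_1$, and \eqref{eq:Laplace} extends analytically to $\re\Lambda>\Lambda(q)$. Landau's theorem states that the Laplace transform of a non-negative function is singular at its abscissa of convergence, when that is finite \cite{Wid41}. Hence $S_+-S_-$ vanishes at $\Lambda(q)$, and at no point with a larger real part.

For $q\neq0$, the zeros of $S_+-S_-$ are exactly those of $D_q$. Indeed, at a pole of one of $\Gamma(a_\pm)$, $D_q$ vanishes only if the other has a pole too. This is impossible, since $a_+$ and $a_-$ are both real only for $\Lambda=0$, where they are positive. For $q=0$, we have $\Lambda(0)=0$, and the other roots $\pm2\I nk_\pm$ have negative real parts. This proves part~(i).\qed

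\medskip
We add two remarks, which are not used later.
\begin{itemize}
\item For $q=0$, $S_+-S_-=\I\Lambda$, and \eqref{eq:Laplace} reduces to $1/\Lambda$, as it must.
\item By \eqref{eq:Key}, for large real $\Lambda$ the secular equation reads $\re(\EXP{\I\pi q/2}B)=0$. Expanding $s(x)^q$ at $x=0$ gives, uniformly for $q\in[1/2,1]$,
\begin{equation*}
  \frac{\Lambda^{q+1}B}{\Gamma(q+1)}=1+\frac{q(q+1)(q+2)\,\kappa^2}{6\Lambda^2}+\mathcal{O}(\Lambda^{-4}).
\end{equation*}
Locating the last change of sign, we find $\Lambda(q)\simeq\sqrt{2c/[\pi(1-q)]}$ as $q\to1^-$, for fixed $E$ and $c$. This accounts for the fit $0.8\sqrt{c/(1-q)}$ obtained numerically at $E=0$ in Ref.~\cite{CTT22}.
\end{itemize}

\section{The other roots and the spectrum of $\mathscr{L}_q$}
\label{sec:Spectrum}

Now let $q$ be complex, with $|\re q|<1$. We use the Stieltjes transform, a familiar tool at $q=0$ \cite{Nie83}, because it keeps the problem of first order. Lloyd's observation takes the form
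\begin{equation}
  \label{eq:J}
  \mathscr{J}u=\pm\I\,u' .
\end{equation}
By the residue theorem, this holds if $u$ is holomorphic for $\pm\im z\geqslant0$ and is $\mathcal{O}(|z|^r)$ at infinity for some $r<1$.

\subsection{A first-order equation}

Let $\phi$ be an eigenfunction, and set
\begin{equation}
  \label{eq:Stieltjes}
  F_\pm(w)=\int\frac{\phi(z)}{w-z}\,\D z
  \quad\mbox{for }\pm\im w>0 .
\end{equation}
We test $\mathscr{L}_q\phi=\Lambda\phi$ against $u(z)=1/(w-z)$. This is legitimate: if $u$ is cut off smoothly at $|z|\sim R$, the derivative of the cutoff contributes $\mathcal{O}(R^{-1-\re q})$, and the other terms converge by domination since $\phi$ is integrable. By \eqref{eq:J}, the transpose of $\mathscr{L}_q$ maps $u$ to
\begin{align*}
  &-(z^2+k_\pm^2)\,\partial_zu+qz\,u
  \\
  &\qquad=(w^2+k_\pm^2)\,\partial_wu+(q+2)w\,u-(q+1).
\end{align*}
Hence
\begin{equation}
  \label{eq:ODE}
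  (w^2+k_\pm^2)\,F_\pm'+\big[(q+2)w-\Lambda\big]F_\pm=C,
\end{equation}
with the same constant $C=(q+1)\int\phi$ for both signs. This equation has no singular point on the real axis. So $F_\pm$ extend across it, and the jump formula gives
\begin{equation}
  \label{eq:Jump}
  2\pi\I\,\phi=F_--F_+ .
\end{equation}

Conversely, let $F_\pm$ be holomorphic solutions of \eqref{eq:ODE} in their half-planes, not both zero, with a common value of $C$. The explicit solution below shows that they are $\mathcal{O}(|w|^r)$ for some $r<1$. By \eqref{eq:J}, the function $\phi$ defined by \eqref{eq:Jump} solves $\mathscr{L}_q\phi=\Lambda\phi$. It is not zero. Otherwise $F_\pm$ would form one entire function, which would be constant by Liouville's theorem, and zero by \eqref{eq:ODE}. It remains to solve \eqref{eq:ODE} and to impose $A_+=A_-$.

\subsection{The boundary condition}

Assume $q\neq0$, and put
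\begin{equation}
  t=\frac{w\mp\I k_\pm}{w\pm\I k_\pm},
  \qquad
  F_\pm=(k_\pm\mp\I w)^{-q-2}\,g_\pm(t).
\end{equation}
Each half-plane becomes a disc that contains $t=0$, and $w=\infty$ becomes the boundary point $t=1$. With $b=-q-1$ and $C_\pm=\mp\I(2k_\pm)^{q+1}C$, Eq.~\eqref{eq:ODE} reads
\begin{equation}
  \label{eq:g}
  t\,g_\pm'+a_\pm\,g_\pm=C_\pm(1-t)^{b-1}.
\end{equation}
Its general solution on $]0,1[$ is
\begin{equation}
  \label{eq:gSol}
  g_\pm=t^{-a_\pm}\big[\Omega_\pm-C_\pm\,\mathrm{B}_{1-t}(b,a_\pm)\big],
\end{equation}
where $\mathrm{B}_t(a,b)=\int_0^t\tau^{a-1}(1-\tau)^{b-1}\D\tau$ is defined by termwise integration for $a\neq0,-1,\dots$ The identity $\mathrm{B}_t(a,b)+\mathrm{B}_{1-t}(b,a)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ is Euler's integral again, continued in $a$ and $b$. It shows that $g_\pm$ is holomorphic at $t=0$, and so in the whole disc, if and only if
\begin{equation}
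  \label{eq:Regular}
  \frac{\Omega_\pm}{\Gamma(a_\pm)}=\frac{C_\pm\,\Gamma(b)}{\Gamma(a_\pm+b)} .
\end{equation}
This remains true when $a_\pm=-n$ with $n=0,1,\dots$ In that case the coefficient of $t^n$ in \eqref{eq:g} forces $C=0$, since $b$ is not an integer, and $\Omega_\pm$ is free.

The second term of \eqref{eq:gSol} contributes to $F_\pm$ a power series in $1/w$, without constant term, that solves \eqref{eq:ODE}. It must therefore be
\begin{equation*}
  \frac{C}{(q+1)\,w}+\frac{\Lambda C}{q(q+1)\,w^2}+\mathcal{O}(w^{-3}).
\end{equation*}
The two displayed terms are the same for both signs, and cancel in \eqref{eq:Jump}. As $\re q<1$, the tails of $\phi$ come only from the terms $\Omega_\pm(\mp\I w)^{-q-2}$. Thus $2\pi\I A_\pm=\Omega_+\EXP{\pm\I\pi q/2}-\Omega_-\EXP{\mp\I\pi q/2}$, and
\begin{equation}
  \pi\,(A_+-A_-)=(\Omega_++\Omega_-)\sin(\pi q/2).
\end{equation}
The boundary condition is $\Omega_-=-\Omega_+$. The two equations \eqref{eq:Regular} then form a homogeneous linear system for $(\Omega_+,C)$, whose determinant is a non-zero multiple of $D_q(\Lambda)$. This proves part~(ii) for $q\neq0$.

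For $q=0$, testing against a cutoff of $u=1$ gives $\Lambda C=A_+-A_-=0$. If $\Lambda\neq0$, then $C=0$ and $g_\pm\propto t^{-a_\pm}$. A non-zero holomorphic solution exists exactly when $a_+$ or $a_-$ is one of $0,-1,\dots$ If $\Lambda=0$, take $F_\pm=1/(w\pm\I k_\pm)$. In all these cases $\phi$ is rational and $\mathcal{O}(z^{-2})$, so $A_+=A_-$. The eigenvalues are therefore the zeros of $D_0$.\qed

\section{Beyond the strip $|\re q|<1$}
\label{sec:Beyond}

\paragraph*{The GLE:}
For $q\leqslant-1$, the nodes are non-integrable singularities of $|\psi|^q$. We therefore replace $|\psi(x)|$ in \eqref{eq:GLE} by $\|\Pi_x\vec x_0\|$, where $\vec x_0$ is uniform on the unit circle and independent of $W$. By \eqref{eq:Norm}, this changes nothing for $|q|<1$. \emph{With this definition, $\Lambda(q)$ exists and is a root of largest real part for all $q\in\,]-3,1[$, $q\neq-1$.}

Indeed, for $\Pi\in\mathrm{SL}(2,\mathbb{R})$ the map $\vec u\mapsto\Pi\vec u/\|\Pi\vec u\|$ of the circle has Jacobian $\|\Pi\vec u\|^{-2}$, and $\Pi^{-1}$ has the same singular values as $\Pi$. Hence
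\begin{equation*}
  \oint\|\Pi\vec u\|^{q}=\oint\|\Pi^{-1}\vec u\|^{-2-q}=\oint\|\Pi\vec u\|^{-2-q}.
\end{equation*}
This is the known symmetry $\Lambda(q)=\Lambda(-2-q)$ \cite{Van10}. Since $D_{-2-q}=-(k_+k_-)^{-q-1}D_q$, the claim follows from part~(i).

At $q=-1$, the secular equation is an identity. By convexity in $q$, the GLE exists and is continuous there. It therefore solves $\partial_qD_q(\Lambda)|_{q=-1}=0$, which is the digamma equation of Ref.~\cite{CTT22}.

\paragraph*{The spectrum:}
\emph{Part (ii) also holds for non-integer $q$ with $-3<\re q\leqslant-1$.} To make \eqref{eq:Stieltjes} converge, add $z/(1+z^2)$ to its kernel. Testing against $\partial_w^2u$ shows that the left-hand side of \eqref{eq:ODE} is an affine function of $w$ in each half-plane. The solutions of such an equation are $\mathcal{O}(1+|w|^{-2-\re q})$, so \eqref{eq:J} applies to them. Together with \eqref{eq:Jump}, it shows that the two affine functions coincide. Adding a common constant to $F_\pm$ removes their slope and restores \eqref{eq:ODE}. The rest of Section~\ref{sec:Spectrum} is unchanged.

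\section{Conclusion}

For $-1<q<1$, the secular equation for the GLE follows from two facts: the exact average \eqref{eq:Lloyd} and the renewal equation \eqref{eq:Renewal}. Its gamma functions come from the Laplace transform of $(\sinh\kappa x)^q$, and its two sides come from the real part taken in \eqref{eq:Key}. Parts (i) and (ii) were proved independently. The identification of the GLE with a leading eigenvalue of $\mathscr{L}_q$, which was the starting point of Ref.~\cite{CTT22}, is thus obtained here as a consequence.

The Cauchy law entered the proof of part (i) only through the Lemma. For any other L\'evy noise such that $M_1$ converges, Eq.~\eqref{eq:Key} still expresses the absolute moment in terms of the complex one.

\appendix

\section{The continuum limit}
\label{app}

Put $U(y)=W(y)-Ey$ and $\chi=\psi'-U\psi$. Equation~\eqref{eq:Schrodinger} stands for the linear system
\begin{equation}
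  \psi'=\chi+U\psi,\qquad\chi'=-U(\chi+U\psi),
\end{equation}
whose coefficients are locally bounded. The transfer matrix over an interval depends only on the increments of $U$ there. At a zero of a non-trivial solution, $\psi'=\chi$ is continuous and non-zero, so the zeros are simple and isolated.

The discretization of Section~\ref{sec:Lloyd} replaces $U(y)$ by $U(h\lfloor y/h\rfloor)$. This converges to $U$ boundedly and almost everywhere on $[0,x]$. By Gronwall's inequality, the pairs $(\psi,\chi)$ converge uniformly. Near a zero of $\psi$, the approximate solutions are then strictly monotone. So their number of nodes converges to $N(x)$ whenever $\psi(x)\neq0$.

For the right-hand sides of \eqref{eq:DiscreteBound} and \eqref{eq:DiscreteLloyd}, write $\epsilon=2\cosh\vartheta$ with $\vartheta/h\to\kappa$. Then $\rho_m=\sinh[(m+1)\vartheta]/\sinh(m\vartheta)$, and
\begin{equation*}
  \ln\rho_m=\vartheta+\ln\big(1-\EXP{-2(m+1)\vartheta}\big)-\ln\big(1-\EXP{-2m\vartheta}\big).
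\end{equation*}
All branches are principal, because the imaginary parts of the two sides lie in $]0,\pi[$ and $]-\pi,2\pi[$ respectively. Summing, we obtain
\begin{equation*}
  \ln h+\sum_{m=1}^{n-1}\ln\rho_m\to\kappa x+\ln\big(1-\EXP{-2\kappa x}\big)-\ln(2\kappa).
\end{equation*}
So $h^q\rho_1^q\cdots\rho_{n-1}^q\to s(x)^q$, and the limit of $\sum_m\arg\rho_m$ is at most $|\kappa|x+\pi$. Also, $(\psi_1-\psi_0/\rho_{n-1})/h\to\psi_c(x)/s(x)$.

By \eqref{eq:DiscreteBound}, $\langle|\psi_n|^q\rangle$ is therefore bounded in $n$ for every $q\in\,]-1,1[$. Taking $q<0$, Fatou's lemma shows that $\psi(x)\neq0$ almost surely. Replacing $q$ by $(1+\delta)q$, with $\delta>0$ small, shows that the variables $|\psi_n|^q$ are uniformly integrable. The left-hand sides of \eqref{eq:DiscreteBound} and \eqref{eq:DiscreteLloyd} thus converge to the averages in \eqref{eq:Bound} and \eqref{eq:Lloyd}.

\begin{thebibliography}{99}

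\bibitem{Llo69}
P.~Lloyd, J. Phys. C \textbf{2}, 1717 (1969).

\bibitem{DLA00}
L.~I. Deych, A.~A. Lisyansky and B.~L. Altshuler, Phys. Rev. Lett. \textbf{84}, 2678 (2000).

\bibitem{TS03}
M.~Titov and H.~Schomerus, Phys. Rev. Lett. \textbf{91}, 176601 (2003).

\bibitem{Tex20b}
C.~Texier, Europhys. Lett. \textbf{131}, 17002 (2020).

\bibitem{CTT22}
A.~Comtet, C.~Texier and Y.~Tourigny, \emph{The generalized Lyapunov exponent for the one-dimensional Schr\"odinger equation with Cauchy disorder: some exact results}, Phys. Rev. E \textbf{105}, 064210 (2022), arXiv:2110.01522.

\bibitem{Tex20}
C.~Texier, J. Stat. Phys. \textbf{181}, 990 (2020).

\bibitem{CTT19}
A.~Comtet, C.~Texier and Y.~Tourigny, \emph{Representation theory and products of random matrices in $\mathrm{SL}(2,\mathbb{R})$}, arXiv:1911.00117.

\bibitem{HJT}
D.~C. Herbert and R.~Jones, J. Phys. C \textbf{4}, 1145 (1971); D.~J. Thouless, J. Phys. C \textbf{5}, 77 (1972).

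\bibitem{AOO22}
Y.~Akaoka, K.~Okamura and Y.~Otobe, \emph{Properties of complex-valued power means of random variables and their applications}, arXiv:2207.09694.

\bibitem{McK94}
H.~P. McKean, J. Stat. Phys. \textbf{74}, 1227 (1994).

\bibitem{Tex00}
C.~Texier, J. Phys. A \textbf{33}, 6095 (2000).

\bibitem{FL26}
Y.~V. Fyodorov and P.~Le~Doussal, \emph{Exact spectral integrability of a finite-channel random Schr\"odinger operator: from fermionization of the Dyson--Riccati gas to Kontsevich integral}, arXiv:2610.27154.

\bibitem{Pic72}
S.~K. Pichorides, Studia Math. \textbf{44}, 165 (1972).

\bibitem{Wid41}
D.~V. Widder, \emph{The Laplace Transform} (Princeton University Press, 1941), Chapter~II, \S5.

\bibitem{Nie83}
T.~M. Nieuwenhuizen, Physica A \textbf{120}, 468 (1983).

\bibitem{Van10}
J.~Vanneste, Phys. Rev. E \textbf{81}, 036701 (2010).

\end{thebibliography}

\end{document}
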